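# Planar Gradient Algorithm for Nonquadratic Indefinite Problems: Global Linear Convergence under a Bi-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar conjugate gradient methods compute the stationary point of a quadratic function with an indefinite nonsingular Hessian. We consider the same task for a general function whose gradient is bi-Lipschitz, for instance one whose Hessian eigenvalues lie everywhere in $[-L,-\mu]\cup[\mu,L]$. We prove that a planar iteration, made of a descent step and an ascent step, reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ gradient evaluations, where $\kappa=L/\mu$. The bound holds from every starting point and in every dimension. It requires no convex-concave structure and no continuity of the Hessian, whereas Newton's method with a linesearch admits no bound depending on $\kappa$ and $\varepsilon$ alone. The theorem extends to a larger class, defined by one secant inequality, on which we prove that its order is optimal for deterministic first-order methods, for large $\kappa$ and large dimension. For the bi-Lipschitz class itself, the best exponent of $\kappa$ lies between 1 and 2 and is not determined here.

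**Key Words.** Planar methods, indefinite Hessians, saddle points, symmetric nonlinear equations, truncated Newton methods, oracle complexity.

## 1. Introduction

This paper deals with the iterative solution of the *symmetric nonlinear* system

$$g(x)=0,\qquad g=\nabla f,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $n$ is *large*, and for some $0<\mu\le L$

$$\mu\|x-y\|\le\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y.\tag{2}$$

We call this class of functions $\mathcal N(\mu,L)$ and set $\kappa=L/\mu$. By Hadamard's global inversion theorem (Ref. 1, Section 5.3), a $C^2$ function satisfies (2) exactly when all the eigenvalues of $\nabla^2f(x)$ have modulus in $[\mu,L]$ for every $x$. Thus the Hessian is *uniformly nonsingular* and may be *indefinite*.

Two cases are classical. If $f$ is convex, the gradient method converges at a linear rate which depends only on $\kappa$ (Ref. 2). If $f$ is quadratic with Hessian $A$, then (1) is a symmetric indefinite linear system. The planar methods of Luenberger, Hestenes and Fasano (Refs. 3–5) solve it by searching a plane, initially $x+\operatorname{span}\{g,Ag\}$, whenever a search along a line is unsafe.

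Fasano's Algorithm FLR (Ref. 5) was designed for nonquadratic functions, where it is applied to Newton's equation at each outer iteration. We ask whether a planar step can act on the nonquadratic function itself. More precisely, *is the cost of solving (1) bounded in terms of $\kappa$ and the accuracy alone, as in the two classical cases?*

The results known to us fall into two groups.

- *Methods which decrease $\|g\|$.* Their rates need a regular Hessian. Suppose that $\nabla^2 f$ is $M$-Lipschitz, and let
$$\Lambda=M\|g(x_0)\|/\mu^2.\tag{3}$$
Regularized Gauss–Newton and damped Newton methods reach the region of quadratic convergence in $O(1+\Lambda)$ iterations (Refs. 6, 7). The gradient method on $\|g\|^2$ has a bound of order $(\kappa^2+\Lambda)\log(1/\varepsilon)$ (see Ref. 8). Li and Fukushima (Ref. 9) replace $\nabla^2f\,g$ by a difference of gradients and prove global convergence, without a rate that is uniform over (2).

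- *Min-max methods.* They need the splitting of the variables into a minimizing and a maximizing group. They also need a condition tied to this splitting, such as strong convexity-concavity (Ref. 10) or interaction dominance (Ref. 11). In $\mathcal N(\mu,L)$ no splitting is given, and the Hessian may even equal $B$ at one point and $-B$ at another (see Lemma 2.5).

We answer the question affirmatively, and in a larger class. For $\kappa\ge1$, let $\mathcal S(L,\kappa)$ consist of the functions with $L$-Lipschitz gradient which satisfy the *secant inequality*

$$\big\|g(x)-g\big(x-g(x)/L\big)\big\|\ge\|g(x)\|/\kappa\qquad\text{for all }x.\tag{4}$$

Clearly $\mathcal N(\mu,L)\subset\mathcal S(L,L/\mu)$. Inequality (4) also allows singular Hessians. For example, it holds for every nonconstant quadratic function having a stationary point, with $\mu$ the smallest nonzero modulus of an eigenvalue.

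Call $x$ an *$\varepsilon$-solution* if $\|g(x)\|\le\varepsilon\|g(x_0)\|$, where $x_0$ is the starting point and $0<\varepsilon\le1/2$. We prove the following.

1. On $\mathcal S(L,\kappa)$, gradient steps with stepsizes $1/L$ and $-1/L$ in turn give an $\varepsilon$-solution in $O(\kappa^2\log(1/\varepsilon))$ evaluations (Theorem 2.1).
2. On $\mathcal N(\mu,L)$ with an $M$-Lipschitz Hessian, a truncated Newton method safeguarded by these steps needs $O(\kappa^2\log(2+\Lambda)+\kappa\log(1/\varepsilon))$ gradients and Hessian-vector products (Theorem 2.2). For fixed $\kappa$, the dependence on $\Lambda$ is logarithmic instead of linear.
3. On $\mathcal S(L,\kappa)$, for large $\kappa$ and $n$, every deterministic first-order method needs $\Omega(\kappa^2\log(1/\varepsilon))$ evaluations (Theorem 2.3).
4. However close $\kappa>1$ is to 1, no bound like that in item 1 holds for Newton's method with a linesearch. Nor does one hold for any deterministic method on systems which are not gradients (Propositions 2.1 and 2.2).

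We do not claim the iteration itself as new. On a quadratic function it is Richardson's method for the normal equations, and related two-direction schemes appear in Ref. 12. Its direction is a difference of gradients of the kind used in Ref. 9. Shugart and Altschuler (Ref. 13) use stepsizes of both signs for bilinear, quadratic and convex-concave problems, and interpret them as finite differences. The new ingredient is a merit function which decreases along the iteration for *every* function with a Lipschitz gradient, even when the difference of gradients is a poor approximation of $\nabla^2f\,g$.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $t_+=\max\{t,0\}$, and arithmetic is exact. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

Section 2 describes the algorithm, and Section 2.1 proves its convergence. Section 2.2 combines it with Newton's method. Sections 2.3 and 2.4 contain the negative results, and Section 3 draws some conclusions.

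## 2. Planar Gradient Algorithm

Table 1 describes Algorithm PG. The point $x_{k+1}$ lies in the plane $x_k+\operatorname{span}\{g(x_k),g(y_k)\}$. For a quadratic function this is $x_k+\operatorname{span}\{g(x_k),Ag(x_k)\}$, the plane of an initial planar step of Algorithm FLR from $x_k$.

**Table 1: Algorithm PG for solving (1).**

| Step | Operations |
|---|---|
| Start | Choose $x_0$ and set $k=0$. |
| Step $k_A$ | Set $y_k=x_k-g(x_k)/L$. If $\Vert g(y_k)\Vert$ is small enough, STOP. |
| Step $k_B$ | Set $x_{k+1}=y_k+g(y_k)/L$. Set $k=k+1$ and go to Step $k_A$. |

Neither $f$ nor $\|g\|$ serves as the merit function. We use instead

$$V(x)=L\big[f(x)-f\big(x-g(x)/L\big)\big]-\tfrac12\|g(x)\|^2.\tag{5}$$

With $y=x-g(x)/L$, one has

$$V(x)/L=\max_z\big\{f(z)-\tfrac L2\|z-y\|^2\big\}-f(y).$$

Hence $V$ is akin to the regularized gap functions of Ref. 14. The decrease produced by a gradient step, without the last term in (5), was proposed as a merit function for games in Ref. 15.

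### 2.1. Convergence Results

The first lemma is known (see Ref. 16). We recall its short proof.

**Lemma 2.1.** If $g$ is $L$-Lipschitz, then for all $x,z$

$$\Big|f(z)-f(x)-\tfrac12\langle g(x)+g(z),z-x\rangle\Big|\le\frac L4\|z-x\|^2-\frac1{4L}\|g(z)-g(x)\|^2.\tag{6}$$

**Proof.** The function $c=f+\frac L2\|\cdot\|^2$ is convex and has a $2L$-Lipschitz gradient. Therefore (Ref. 2, Theorem 2.1.5)

$$c(z)\ge c(x)+\langle\nabla c(x),z-x\rangle+\frac1{4L}\|\nabla c(z)-\nabla c(x)\|^2.$$

Expanding gives one side of (6). The other side follows on replacing $f$ by $-f$. □

The next lemma is the core of the analysis. It does not use (4).

**Lemma 2.2.** If $g$ is $L$-Lipschitz, the iterates of Algorithm PG satisfy

$$\tfrac14\|g(y_k)\|^2\le V(x_k)\le\|g(x_k)\|^2,\tag{7}$$

$$V(x_{k+1})\le V(x_k)-\tfrac14\|g(x_{k+1})-g(y_k)\|^2-\tfrac14\|g(x_{k+1})-g(y_{k+1})\|^2.\tag{8}$$

**Proof.** Replacing $f$ by $f/L$ leaves the iterates unchanged and divides every term of (7) and (8) by $L^2$. So let $L=1$. Write

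$$p=g(x_k),\quad q=g(y_k),\quad p'=g(x_{k+1}),\quad q'=g(y_{k+1}).$$

Then

$$x_k-y_k=p,\qquad x_{k+1}-x_k=q-p,\qquad y_k-y_{k+1}=p'-q.$$

Applying (6) to $y_k$ and $x_k$ gives

$$\big|V(x_k)-\tfrac12\langle p,q\rangle\big|\le\tfrac14\|p\|^2-\tfrac14\|p-q\|^2=\tfrac12\langle p,q\rangle-\tfrac14\|q\|^2.$$

Hence

$$\tfrac14\|q\|^2\le V(x_k)\le\langle p,q\rangle-\tfrac14\|q\|^2=\|p\|^2-\|p-q/2\|^2,$$

which proves (7). Now apply (6) to the other two pairs:

$$\begin{aligned}
f(x_{k+1})-f(x_k)&\le\tfrac12\langle p+p',q-p\rangle+\tfrac14\|q-p\|^2-\tfrac14\|p'-p\|^2\\
&=\tfrac12\|q\|^2-\tfrac12\|p\|^2-\tfrac14\|p'-q\|^2,\\[4pt]
f(y_k)-f(y_{k+1})&\le\tfrac12\langle q+q',p'-q\rangle+\tfrac14\|p'-q\|^2-\tfrac14\|q'-q\|^2\\
&=\tfrac12\|p'\|^2-\tfrac12\|q\|^2-\tfrac14\|q'-p'\|^2.
\end{aligned}$$

The difference $V(x_{k+1})-V(x_k)$ is the sum of the two left-hand sides and of $\frac12\|p\|^2-\frac12\|p'\|^2$. The terms with coefficient $\frac12$ cancel, and (8) follows. □

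We can now prove the main result.

**Theorem 2.1.** Let $f\in\mathcal S(L,\kappa)$, and let $x_0$ be arbitrary. Then the iterates of Algorithm PG converge to a solution $x^*$ of (1), and

$$\|g(y_k)\|\le2\Big(1+\frac1{4\kappa^2}\Big)^{-k/2}\|g(x_0)\|\le2e^{-k/(10\kappa^2)}\|g(x_0)\|.\tag{9}$$

In particular, an $\varepsilon$-solution is found with at most $20\kappa^2\ln(2/\varepsilon)+4$ gradient evaluations. If $f\in\mathcal N(\mu,L)$, these statements hold with $\kappa=L/\mu$; moreover $x^*$ is unique and $\|y_k-x^*\|\le\|g(y_k)\|/\mu$.

**Proof.** By (4) at $x_{k+1}$ and by (7),

$$\|g(x_{k+1})-g(y_{k+1})\|^2\ge\|g(x_{k+1})\|^2/\kappa^2\ge V(x_{k+1})/\kappa^2.$$

Thus (8) gives

$$\Big(1+\frac1{4\kappa^2}\Big)V(x_{k+1})\le V(x_k).$$

Together with (7), this proves the first inequality in (9). The second follows from $\ln(1+t)\ge t/(1+t)$ and $\kappa\ge1$. Computing $g(y_k)$ takes $2k+2$ evaluations, which gives the stated count.

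Since $g$ is $L$-Lipschitz, $\|g(x_{k+1})\|\le2\|g(y_k)\|$. Therefore

$$\|x_{k+1}-y_k\|+\|y_{k+1}-x_{k+1}\|\le3\|g(y_k)\|/L.$$

By (9) these lengths are summable. So the iterates converge, and $g$ vanishes at the limit. The last assertion follows from (2). □

These proofs are valid in any real Hilbert space. Applying the theorem to $f-\langle b,\cdot\rangle$ shows that *every bi-Lipschitz gradient map of a Hilbert space into itself is onto*. For maps which are not gradients this fails, as the shift operator shows.

Theorem 2.1 also covers functions with $L$-Lipschitz gradient which are $\mu$-strongly convex along a subspace and $\mu$-strongly concave along its orthogonal complement, *when the subspace is unknown*. Indeed, if $J$ is the reflection in that subspace, then $\langle J(x-y),g(x)-g(y)\rangle\ge\mu\|x-y\|^2$, which implies (2).

If function values are available, the constants in (2) need not be known either.

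**Corollary 2.1.** For $f\in\mathcal N(\mu,L)$, an $\varepsilon$-solution can be found with $O(\kappa^2\log(1/\varepsilon))$ evaluations of $f$ and $g$, without knowledge of $\mu$ or $L$.

**Proof.** Start with $\hat L=\|g(z)-g(x_0)\|/\|z-x_0\|$ for any $z\ne x_0$, so that $\mu\le\hat L\le L$. Run Algorithm PG with $\hat L$ in place of $L$, and check (7) and (8) at each iteration. If a check fails, double $\hat L$ and restart from $x_0$.

No check fails once $\hat L\ge L$, so $\hat L<2L$ throughout. By (2), inequality (4) holds with $\hat L$ and $\hat\kappa=\hat L/\mu$. As long as the checks succeed, the proof of (9) applies with $\hat\kappa$. Hence each run fails or finds an $\varepsilon$-solution within $O(\hat\kappa^2\log(1/\varepsilon))$ evaluations. These bounds form a geometric progression, dominated by its last term. □

Functions with many stationary points are covered by the following semilocal version.

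**Corollary 2.2.** Let $f\in C^2(\mathbb R^n)$ have an $L$-Lipschitz gradient. Let $\Omega$ be a connected component of $\{x:\|g(x)\|<R\}$ on which all Hessian eigenvalues have modulus at least $\mu$. If $x_0\in\Omega$ and $\|g(x_0)\|<R/8$, then Algorithm PG converges to the only stationary point in $\Omega$, and (9) holds with $\kappa=L/\mu$.

**Proof.** The map $g$ is a local diffeomorphism from $\Omega$ into the open ball of radius $R$. A lift of a smooth path in this ball is at most $1/\mu$ times as long as the path. It therefore has a limit in $\Omega$ and can be continued. So $g$ is a covering of the ball, hence a diffeomorphism onto it. Since the ball is convex, the inverse is $(1/\mu)$-Lipschitz, and (2) holds for $x,y\in\Omega$.

Lemma 2.2 gives $\|g(y_k)\|\le2\|g(x_0)\|$ for all $k$. Along the segment described by one step, the gradient norm at most doubles. Thus $\|g\|\le8\|g(x_0)\|<R$ on the whole polygonal path $x_0,y_0,x_1,\dots$, which consequently stays in $\Omega$. So (4) holds at every $x_k$, and the proof of Theorem 2.1 applies. □

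### 2.2. Use within a Truncated Newton Method

When the Hessian is regular, Algorithm PG is needed only until Newton's equation becomes reliable. The scheme in Table 2 detects this without knowing $M$ or $\mu$.

**Table 2: One stage of Algorithm PN, from the current point $z$.**

| Step | Operations |
|---|---|
| Step 1 | Compute $d$ with $\Vert\nabla^2f(z)d+g(z)\Vert\le\Vert g(z)\Vert/4$. |
| Step 2 | If $\Vert g(z+d)\Vert\le\Vert g(z)\Vert/2$, the new point is $z+d$. |
| Step 3 | Otherwise, run Algorithm PG from $z$. The new point is the first $y_k$ with $\Vert g(y_k)\Vert\le\Vert g(z)\Vert/2$. |

Any solver for indefinite systems, including Algorithm FLR, may be used at Step 1.

**Theorem 2.2.** Let $f\in\mathcal N(\mu,L)$ have an $M$-Lipschitz Hessian, and let $\Lambda$ be given by (3). Then Algorithm PN, started at $x_0$, executes Step 3 at most $3+(\log_2\Lambda)_+$ times. Moreover:

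(i) If Step 1 uses MINRES, an $\varepsilon$-solution is found with

$$O\big(\kappa^2\log(2+\Lambda)+\kappa\log(1/\varepsilon)\big)\tag{10}$$

gradients and Hessian-vector products.

(ii) If Step 1 solves Newton's equation exactly, an $\varepsilon$-solution is found with $O(\kappa^2\log(2+\Lambda)+\log\log(4/\varepsilon))$ gradients and linear systems.

**Proof.** Every stage at least halves $\|g\|$. At Step 1 we have $\|d\|\le\frac54\|g(z)\|/\mu$, and so

$$\|g(z+d)\|\le\tfrac14\|g(z)\|+\tfrac M2\|d\|^2\le\Big(\frac14+\frac{M\|g(z)\|}{\mu^2}\Big)\|g(z)\|.$$

Thus Step 2 succeeds whenever $M\|g(z)\|/\mu^2\le1/4$. This holds after at most $3+(\log_2\Lambda)_+$ stages. By Theorem 2.1, each execution of Step 3 costs $O(\kappa^2)$ gradients.

For a symmetric matrix with spectrum in $[-L,-\mu]\cup[\mu,L]$, the relative residual after $j$ steps of MINRES is at most $2[(\kappa-1)/(\kappa+1)]^{\lfloor j/2\rfloor}$ (Ref. 17, Section 3.1). So Step 1 costs $O(\kappa)$ products. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ stages, which proves (i).

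With exact solves, an accepted Newton step replaces $r=M\|g(z)\|/(2\mu^2)$ by at most $r^2$. Once $r\le1/8$, a further $j$ stages reduce $\|g\|$ by the factor $8^{1-2^j}$. This proves (ii). □

The second term of (10) cannot be improved in large dimension, since quadratic functions already require $\Omega(\kappa\log(1/\varepsilon))$ products for large $\kappa$ (Refs. 18, 19).

### 2.3. Optimality under the Secant Inequality

On quadratic functions, Krylov methods replace $\kappa^2$ by $\kappa$. We now prove that no such acceleration is possible on $\mathcal S(L,\kappa)$. We first build a function which is hard to minimize, and then turn it into an indefinite problem by adding one variable.

#### 2.3.1. A Function Which Is Hard to Minimize

Yue, Fang and Lin (Ref. 20) proved that minimization under the Polyak–Łojasiewicz inequality cannot be accelerated. We give a short version of their result, in the form that we need. It uses a chain with monotone links, an idea taken from Ref. 21.

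Let $\zeta(u)=1$ for $u\le0$, $\zeta(u)=\cos^2(\pi u/4)$ for $0\le u\le2$, and $\zeta(u)=0$ for $u\ge2$. Set

$$\psi(v,u)=(u-1)_+^2+1-\zeta(2v)\zeta(u).$$

Given integers $K\ge2$ and $m\ge1$, let $N=m+K$, $\rho=1-1/K$ and $c_j=\rho^{j/2}$. For $\xi\in\mathbb R^N$ define

$$W_0(\xi)=\sum_{j=1}^Nc_j^2\,\psi(u_{j-1},u_j),\qquad u_0=0,\quad u_j=1-\xi_j/c_j.$$

Let $E_i$ be the span of the first $i$ coordinate vectors, with $E_0=\{0\}$.

**Lemma 2.3.** The function $W_0$ is nonnegative, $W_0(0)>0$, and:

(a) $\nabla W_0$ is 16-Lipschitz;

(b) $W_0\le17K\|\nabla W_0\|^2$ everywhere;

(c) $\xi\in E_{i-1}$ implies $\nabla W_0(\xi)\in E_i$;

(d) $\xi\in E_{m-1}$ implies $W_0(\xi)\ge\frac12e^{-2m/K}W_0(0)$.

**Proof.** We have $\psi\ge0$, $\psi(0,1)=1/2$ and $\psi(1,1)=1$. Hence $W_0\ge0$ and $0<W_0(0)\le\rho K$.

(a) The gradient of $\psi$ is Lipschitz. Almost everywhere $|\psi_{vv}|\le5$, $|\psi_{uu}|\le4$ and $|\psi_{uv}|\le2$. Since $c_j\le c_{j-1}$, each term of $W_0$ has a Hessian of norm at most 7. Each variable occurs in at most two terms.

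(b) Both partial derivatives of $\psi$ are nonnegative. So the two contributions to $\partial W_0/\partial\xi_j$ have the same sign, and

$$\|\nabla W_0\|^2\ge\sum_jc_j^2G_j^2,\qquad G_j=\psi_u(u_{j-1},u_j)=2(u_j-1)_++\zeta(2u_{j-1})|\zeta'(u_j)|.$$

Let $\ell$ be the first index with $u_\ell>1/2$, or $\ell=N+1$ if there is none. For $j\le\ell$ we have $\zeta(2u_{j-1})\ge1/2$.

If $u,v\le1/2$, then $|\zeta'(u)|\ge u_+$ and

$$\psi(v,u)\le(1-\zeta(2v))+(1-\zeta(u))\le3v_+^2+u_+^2.$$

Hence the terms of $W_0$ with $j<\ell$ add up to at most

$$4\sum_{j<\ell}c_j^2(u_j)_+^2\le16\sum_{j<\ell}c_j^2G_j^2.$$

Suppose that $\ell\le N$. Since $|\zeta'|\ge1/2$ on $[1/2,3/2]$, and $2(u-1)\ge1$ for $u\ge3/2$, we get $G_\ell\ge1/4$. The remaining terms therefore add up to at most

$$\sum_{j\ge\ell}c_j^2\big(1+G_j^2/4\big)\le Kc_\ell^2+\tfrac14\sum_{j\ge\ell}c_j^2G_j^2\le17K\sum_{j\ge\ell}c_j^2G_j^2.$$

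(c) For $j>i$ we have $u_{j-1}=u_j=1$. Also $\psi_u(1,1)=0$ and $\psi_v(1,\cdot)=0$.

(d) For $j>m$ the $j$th term equals $\rho^j$. Thus $W_0(\xi)\ge\rho^{m+1}K(1-\rho^K)\ge\frac12\rho^mW_0(0)$. Finally, $\rho\ge e^{-2/K}$. □

#### 2.3.2. From Minimization to an Indefinite Problem

Define

$$a(t)=\begin{cases}(1+t^2)/2,&|t|\le1,\\ |t|,&|t|\ge1,\end{cases}\qquad\omega(t)=\int_0^ta(r)\,dr,\qquad b(t)=2\omega(t)-ta(t).$$

Then $b(t)=t/2-t^3/6$ for $|t|\le1$, and $b(t)=\pm1/3$ otherwise. We shall use

$$a\ge\tfrac12,\quad|a'(t)|=\min\{1,|t|\},\quad|b|\le\tfrac13,\quad b'=a-ta'=\tfrac12(1-t^2)_+.\tag{11}$$

**Lemma 2.4.** Let $W\ge0$ have a $\frac1{16}$-Lipschitz gradient, and put $\varphi=\sqrt{2W}$. Suppose that $\|\nabla W\|\ge\theta\varphi$ everywhere, with $0<\theta\le1/4$. Define

$$f(s,\xi)=\varphi(\xi)^2\,\omega\big(s/\varphi(\xi)\big),\tag{12}$$

with $f(s,\xi)=s|s|/2$ where $\varphi(\xi)=0$. Then $f\in\mathcal S(2,24/\theta)$. Moreover $\|g(s,\xi)\|\ge\varphi(\xi)/2$, with equality for $s=0$.

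**Proof.** Since $W\ge0$, the descent inequality for a gradient step gives $\|\nabla W\|\le\varphi/4$. So $\varphi$ is $\frac14$-Lipschitz. Where $\varphi>0$,

$$g(s,\xi)=\big(\varphi\,a(t),\ b(t)\nabla W\big),\qquad t=s/\varphi.\tag{13}$$

Since $|f-s|s|/2|\le\varphi^2/6$, the function $f$ is also differentiable where $\varphi=0$, with $g=(|s|,0)$. The last assertion of the lemma follows.

*Lipschitz continuity.* Where $\varphi>0$, the map (13) is locally Lipschitz. Almost everywhere, the blocks of its derivative are

$$f_{ss}=a',\qquad f_{s\xi}=b'\nabla\varphi,\qquad f_{\xi\xi}=b\nabla^2W-tb'\,\nabla\varphi\nabla\varphi^T.$$

By (11) their norms are at most $1$, $1/8$ and $1/16$. Hence $g$ is 2-Lipschitz along segments on which $\varphi>0$.

If $\varphi(\bar\xi)=0$, then $0\le a(t)-|t|\le1/2$ yields

$$\|g(s,\xi)-g(\bar s,\bar\xi)\|\le|s-\bar s|+\big(\tfrac12+\tfrac1{12}\big)\varphi(\xi)\le|s-\bar s|+\tfrac14\|\xi-\bar\xi\|.$$

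Any other segment can be split at such a point. So $g$ is 2-Lipschitz everywhere.

*The secant inequality.* Let $(\tilde s,\tilde\xi)=(s,\xi)-g(s,\xi)/2$ and $\Delta=\|g(s,\xi)-g(\tilde s,\tilde\xi)\|$. If $\varphi(\xi)=0$, then $\Delta=|s|/2=\|g(s,\xi)\|/2$, which suffices.

Otherwise, write $\varphi=\varphi(\xi)$, $\tilde\varphi=\varphi(\tilde\xi)$, $w=\nabla W(\xi)$, $\alpha=a(t)$ and $\tau=\tilde s/\varphi=t-\alpha/2$. Since $\|\tilde\xi-\xi\|\le\|w\|/6$, we have

$$|\tilde\varphi-\varphi|\le\varphi/96,\qquad\|\nabla W(\tilde\xi)-w\|\le\|w\|/96.$$

By (11), the function $r\mapsto ra(\tilde s/r)$ is $\frac12$-Lipschitz, and $b(\tilde s/r)$ is $\frac12$-Lipschitz as a function of $\ln r$. Recalling that $\alpha\ge1/2$, we obtain

$$|f_s(\tilde s,\tilde\xi)-\varphi a(\tau)|\le\frac{\alpha\varphi}{96},\qquad
\|f_\xi(\tilde s,\tilde\xi)-b(\tau)w\|\le\Big(\frac1{96}+\frac1{288}\Big)\|w\|\le\frac{\alpha\|w\|}{32}.\tag{14}$$

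Two cases are possible.

*Case 1: $0\notin(\tau,t)$.* Then $a$ is monotone on $[\tau,t]$. The half of this interval farther from the origin has length $\alpha/4$, and $|a'|\ge1/8$ on it. Hence $|a(t)-a(\tau)|\ge\alpha/32$. The first bound in (14) gives

$$\Delta\ge\alpha\varphi/48\ge\theta\alpha\varphi/12.$$

*Case 2: $\tau<0<t$.* Then $t<a(t)/2$, which forces $t<1$ and $\alpha\le1$. So $[\tau,t]\subset[-1/2,1/2]$, where $b'\ge3/8$. Hence $b(t)-b(\tau)\ge3\alpha/16$. The second bound in (14) gives

$$\Delta\ge5\alpha\|w\|/32\ge\theta\alpha\varphi/12.$$

Finally, $\|g(s,\xi)\|\le\alpha\varphi+\varphi/12\le2\alpha\varphi$. In both cases $\Delta\ge\theta\|g(s,\xi)\|/24$. □

A *deterministic first-order method* chooses points $z_1,z_2,\dots$, each as a function of the values of $f$ and $g$ at the earlier ones. We count its output among these points, and take $x_0=0$.

**Theorem 2.3.** Let $L>0$, $\kappa\ge4000$, $K=\lfloor(\kappa/2400)^2\rfloor$, $m\ge1$ and $n\ge2m+K+1$. For every deterministic first-order method on $\mathbb R^n$ there is $f\in\mathcal S(L,\kappa)$ such that

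$$\|g(z_i)\|\ge2^{-1/2}e^{-m/K}\|g(0)\|>0,\qquad i=1,\dots,m.\tag{15}$$

Consequently, for $\kappa\ge4000$, the deterministic first-order complexity of finding an $\varepsilon$-solution on $\mathcal S(L,\kappa)$, in the worst case over all dimensions, is $\Theta(\kappa^2\log(1/\varepsilon))$.

**Proof.** By scaling $f$, we may take $L=2$. Let $U$ be an $(n-1)\times N$ matrix with orthonormal columns $v_1,\dots,v_N$, and put $W(\xi)=W_0(U^T\xi)/256$. By Lemma 2.3(a),(b), $\nabla W$ is $\frac1{16}$-Lipschitz and $2W\le8704K\|\nabla W\|^2$. So Lemma 2.4 applies with $\theta=1/(100\sqrt K)$. Since $24/\theta\le\kappa$, the function (12) belongs to $\mathcal S(2,\kappa)$ for every choice of $U$.

We choose $U$ while the method runs. When it proposes $z_i=(s^i,\xi^i)$, we take a unit vector $v_i$ orthogonal to $\xi^1,\dots,\xi^i$ and to $v_1,\dots,v_{i-1}$. After $m$ points, we take the remaining columns orthogonal to $\xi^1,\dots,\xi^m$. This is possible because $n-1\ge N+m$.

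Then $U^T\xi^i\in E_{i-1}$. By Lemma 2.3(c) and (13), the values $f(z_i)$ and $g(z_i)$ depend only on $v_1,\dots,v_i$. So the construction is consistent.

Lemma 2.4 gives $\|g(z_i)\|^2/\|g(0)\|^2\ge W(\xi^i)/W(0)$, and (15) follows from Lemma 2.3(d). To guarantee an $\varepsilon$-solution, a method therefore needs

$$m\ge K\ln\frac1{\sqrt2\,\varepsilon}\ge\frac K2\ln\frac1\varepsilon.$$

Theorem 2.1 gives the matching upper bound. □

These hard functions do not satisfy (2), since $g(s,\xi)=(|s|,0)$ at the zeros of $W$. Thus Theorem 2.3 gives no lower bound for $\mathcal N(\mu,L)$.

### 2.4. Newton Directions and Nonsymmetric Systems

Under (2), the Hessian at a point says little about $f$ nearby. The next lemma makes this precise. It adapts the slow logarithmic rotations familiar from the theory of bi-Lipschitz maps (see Ref. 22).

**Lemma 2.5.** Let $\mathcal M$ be an open connected set of symmetric matrices, and let $f\in C^\infty$ have $\nabla^2f\in\mathcal M$ everywhere. Let $B\in\mathcal M$, and let a ball with center $\bar x$ be given. Then there is $\tilde f\in C^\infty$ such that:

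- $\tilde f=f$ outside the ball;
- $\tilde f$ and $f$ have the same value and gradient at $\bar x$;
- $\nabla^2\tilde f(\bar x)=B$, and $\nabla^2\tilde f\in\mathcal M$ everywhere.

Likewise, let $F$ be affine on the ball, with Jacobian in an open connected set $\mathcal M$ of square matrices, and let $B\in\mathcal M$. Then $F$ can be smoothly modified inside the ball so as to equal $F(\bar x)+B(x-\bar x)$ near $\bar x$, its Jacobian remaining in $\mathcal M$.

**Proof.** Let $\bar x=0$. Take a smooth path $B(t)$ in $\mathcal M$, equal to $B$ for $t\le-1$ and to $\nabla^2f(0)$ for $t\ge0$. For $r>0$ and $0<\sigma\le1$, put

$$D(x)=B\big(\sigma\ln(\|x\|/r)\big)-B(0),\qquad\tilde f(x)=f(x)+\tfrac12x^TD(x)x.$$

The matrix $D$ is constant near 0 and vanishes for $\|x\|\ge r$. Its first and second derivatives are bounded by $C\sigma/\|x\|$ and $C\sigma/\|x\|^2$, with $C$ independent of $r$ and $\sigma$.

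So, for $0<\|x\|<r$, the matrix $\nabla^2\tilde f(x)$ differs from a point of the path by at most $\|\nabla^2f(x)-\nabla^2f(0)\|+C'\sigma$, where $C'$ is also independent of $r$ and $\sigma$. The path is a compact subset of $\mathcal M$. Hence small $r$ and $\sigma$ give the claim.

For the second statement, take $B(0)=F'(0)$ and use $F(x)+D(x)x$. □

By a *Newton-type linesearch method* we mean a deterministic iteration $x_{k+1}=x_k+\alpha_kd_k$ with

$$d_k=-(H_k^2+\lambda_kI)^{-1}H_k\,g(x_k)\quad\text{or}\quad d_k=-H_k\,g(x_k),\qquad H_k=\nabla^2f(x_k).$$

The scalars $\alpha_k\in\mathbb R$ and $\lambda_k\ge0$ may depend on $H_0,\dots,H_k$ and on finitely many values of $f$ and $g$, taken anywhere. This includes the damped Newton method ($\lambda_k=0$), the Levenberg–Marquardt method and the gradient method on $\|g\|^2$.

**Proposition 2.1.** Let $\kappa>1$, $m\ge1$ and $0\ne x_0\in\mathbb R^2$. For every Newton-type linesearch method there is a $C^\infty$ function $f\in\mathcal N(\kappa^{-1/2},\kappa^{1/2})$, with stationary point 0, such that $\|x_k\|\ge\|x_0\|$ for all $k\le m$.

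**Proof.** Let $\mathcal M$ be the set of indefinite symmetric $2\times2$ matrices whose eigenvalues have modulus in $(\kappa^{-1/2},\kappa^{1/2})$. It is open and connected, and it contains all the reflections. Start from $f(s,t)=(s^2-t^2)/2$.

When the method reaches a new iterate $x_k$, choose a reflection $B$ with $Bg(x_k)\perp x_k$. Apply Lemma 2.5 at $x_k$, in a closed ball which excludes the origin and every other point evaluated so far. This changes none of the information already used.

Since $B^2=I$, the direction $d_k$ is parallel to $Bg(x_k)$. Therefore

$$\|x_{k+1}\|^2=\|x_k\|^2+\|\alpha_kd_k\|^2.$$

Either $x_{k+1}=x_k$ and no modification is needed, or $x_{k+1}$ differs from all earlier iterates and we repeat the construction. The function obtained after $m$ iterations has the required properties. □

So, even with exact linear solves, a bound for these methods has to involve more than (2), such as the regularity of the Hessian. The last result shows that Theorem 2.1 depends on the existence of the potential $f$.

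**Proposition 2.2.** Let $\kappa>1$ and $n\ge2$. Consider a deterministic method which evaluates a map $F:\mathbb R^n\to\mathbb R^n$ and all its derivatives at points $z_1,\dots,z_{n-1}$. There is a $C^\infty$ map $F$, whose Jacobian has singular values in $(\kappa^{-1/2},\kappa^{1/2})$ everywhere, such that $\|F(z_i)\|\ge\|F(0)\|=1$ for all $i$.

**Proof.** Fix a unit vector $e$. As the points arrive, extend a linear isometry $U$ from their span into $e^\perp$. At $z_i$, report the value $Uz_i-e$, the Jacobian $I$, and zero higher derivatives. Each reported value has norm at least 1.

At the end, extend $U$ to an orthogonal matrix with determinant 1. Let $\mathcal M$ consist of the matrices with positive determinant and singular values in $(\kappa^{-1/2},\kappa^{1/2})$. This set is open and connected. Apply the second part of Lemma 2.5 to $x\mapsto Ux-e$, with $B=I$, in disjoint balls around the distinct points $z_i$. Choose the balls so that they contain the origin only as a center. The resulting map agrees with all the reports, and $F(0)=-e$. □

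## 3. Conclusions and Perspectives

A symmetric nonlinear system with a bi-Lipschitz gradient can be solved at a global linear rate which depends only on its condition number. The planar step which achieves this uses two gradients and a fixed number of vectors. Newton's direction with a linesearch does not provide such a rate, but it can be combined with the planar step so as to retain its fast local convergence.

We note three limitations. First, Algorithm PG is attracted by nondegenerate stationary points of every inertia. It suits saddle point problems, and a minimization code would still need directions of negative curvature. Second, our analysis assumes exact gradients, and we report no numerical experiments. Third, the exponent 2 of $\kappa$ is proved optimal on $\mathcal S(L,\kappa)$ only. On $\mathcal N(\mu,L)$ we have not closed the gap between Theorem 2.1 and the lower bound $\Omega(\kappa\log(1/\varepsilon))$ given by quadratic functions.

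By Theorem 2.3, a faster deterministic method for $\mathcal N(\mu,L)$ would have to use more than the secant inequality. In the other direction, nonquadratic examples give stronger lower bounds than quadratic ones for convex-concave problems (Ref. 23), and the same may happen here.
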